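# Linear Regression over Networks: The Optimal Tradeoff between Time, Communication and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents can save communication by sending a stochastic gradient only when it is useful. For linear regression with a fixed stepsize, Gatsis (2021a) showed that sending the gradients that lower the cost by at least $\lambda$ takes $O(1/\lambda)$ communication rounds and leaves an error of $O(\lambda)$ plus a noise floor. This paper determines what the best sending rule can achieve. Consider dimension $n$, batch size $N<n$, and data with a regular density. We prove that the smallest excess cost after $K$ iterations and $M$ communication rounds is of order
$$K^{-\frac2N\left(1-(1-N/n)^M\right)},$$
uniformly in $K$ and $M$. We also find the order for $N\ge n$. For $N<n$, the best accuracy takes $\Theta(\log\log K)$ rounds, whereas the gain rule needs $\Theta(\log K)$. Not knowing the distribution adds only a term of order $1/K$. In high dimension, by contrast, no rule lowers the noise floor by more than a factor of about two before an exponentially long time.

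## 1. Introduction

When a model is trained on data held by sensors, vehicles or robots, the link to the server is often the scarce resource. A simple response is to leave the learning algorithm unchanged and let each agent skip some of its updates. The design problem is then to decide which updates to skip.

Many rules have been proposed, including lazy aggregation (Chen et al., 2018) and event-triggered gossip (Zhai et al., 2026). Our starting point is the rule of Gatsis (2021a,b), in which an agent sends a gradient if the resulting step lowers the population cost by at least $\lambda$. A later version uses time-varying thresholds (Gatsis, 2021c). These works give upper bounds for particular rules. Lower bounds for distributed learning usually restrict bits or rounds and let the agents design their messages (Braverman et al., 2016; Woodworth et al., 2021). They do not identify the limits of an architecture whose only decision is to send or skip.

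This paper finds those limits. The idea is that the error falls below a given level only when some gradient happens to carry the weights into a small ball around the optimum. If the batch is smaller than the dimension, the density of the gradient has a pole at zero, so such a gradient is easier to find when the weights are already close. Each transmission therefore improves the precision of the next one. We show that this effect determines the whole tradeoff between time, communication and accuracy.

Section 2 describes the setup. Section 3 proves a lower bound for every rule, gives a matching rule, finds the true communication cost of the gain rule, and removes the need to know the distribution. Section 4 gives bounds with universal constants for Gaussian data.

## 2. Problem Setup

We use the architecture of Gatsis (2021a). The data $(x,y)\in\mathbb R^n\times\mathbb R$ have distribution $\mu$, and a server wants to minimize
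$$J(w)=\tfrac12\,\mathbb E(y-x^Tw)^2. \tag{1}$$
Let $w^*$ be the minimizer and $H=\mathbb Exx^T$. The excess cost is
$$\Delta(w)=J(w)-J(w^*)=\tfrac12(w-w^*)^TH(w-w^*).$$

**Assumption 1.** We have $n\ge2$ and $\mathbb E(|x|^4+y^4)\le L$. The distribution $\mu$ has a density $p(x,y)\le L(1+|x|)^{-n}$, which is bounded away from zero on every compact set.

In particular $H\succ0$. The assumption covers Gaussian inputs with Gaussian noise, and also many heavy-tailed and misspecified models.

### 2.1 Communication-efficient learning problem

At iteration $k=0,1,\dots$, each agent $i\in\{1,2\}$ receives $w_k$, draws $N$ fresh independent samples, and computes
$$g_k^i=\frac1N\sum_{l=1}^N x_l(x_l^Tw_k-y_l). \tag{2}$$
Let $S_k\subseteq\{1,2\}$ be the set of agents that transmit. Write $g_k^S$ for the average of the gradients in $S$, with $g_k^\emptyset=0$. For a fixed stepsize $\epsilon>0$ and a deterministic $w_0\ne w^*$, the server sets
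$$w_{k+1}=w_k-\epsilon g_k^{S_k}. \tag{3}$$

A *rule* chooses $S_k$ as any function of $\mu$, of both agents' data up to and including iteration $k$, and of independent randomness. Thus our lower bounds allow the agents to coordinate and to know $w^*$.

We write $e_k=w_k-w^*$ and $\Delta_k=\Delta(w_k)$. The number of communication rounds before iteration $k$ is $M_k=\#\{l<k:S_l\ne\emptyset\}$.

The *gain rule* of Gatsis (2021a) is
$$i\in S_k\iff J(w_k-\epsilon g_k^i)-J(w_k)\le-\lambda. \tag{4}$$
As shown there, convexity implies that each communication round lowers $J$ by at least $\lambda$. Hence $M_\infty\le\Delta_0/\lambda$.

**Remark 1 (Scope of the setup).** The results concern the update (3). They do not cover servers that vary the stepsize or agents that send other vectors. Outside Section 4, the positive constants $c,C$ may depend on $n,N,\epsilon,\mu,w_0$, but never on $K$, $M$, $\lambda$ or the rule. The symbol $\asymp$ means equality up to such constants.

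## 3. Optimal communication-efficient learning

For $t>0$, let $\bar t=\min\{t,1\}$ and
$$h(t)=\begin{cases}\bar t^{\,N-n}&N<n,\\ 1+\frac12\log(1/\bar t)&N=n,\\ 1&N>n.\end{cases} \tag{5}$$
This function is nonincreasing and at least one. It also satisfies
$$h(at)\le a^{1-n}h(t)\qquad(0<a\le1). \tag{6}$$
The analysis rests on the following fact, which is proved in the Appendix.

**Lemma 1 (Hitting a target).** Let the gradients be evaluated at $w$, let $u\ne w$, and put $r=|w-u|$. For every nonempty $S$ and every $\rho>0$,
$$\mathbb P(|w-\epsilon g^S-u|\le\rho)\le C\rho^nh(r), \tag{7}$$
where $C$ does not depend on $w$ or $u$. For every $D\ge1$ there is $c>0$ such that, if $|w|,|u|\le D$ and $A$ is a measurable set within distance $Dr$ of $u$, then
$$\mathbb P(w-\epsilon g^i\in A)\ge c\operatorname{vol}(A)\,h(r). \tag{8}$$
If $A$ is instead within distance $D$ of the origin, (8) holds with $h(r)$ replaced by one.

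These bounds suggest that a wait of $K$ iterations followed by one transmission takes the distance $r$ to about $(Kh(r))^{-1/n}$. Accordingly, for $K\ge2$ we define $R_0=1$ and, for integers $j\ge1$,
$$R_j=\begin{cases}K^{-(1-\theta^j)/N},\quad\theta=1-N/n,&N<n,\\ \big(K(1+\log K)\big)^{-1/n}&N=n,\ j\ge2,\\ K^{-1/n}&\text{otherwise.}\end{cases} \tag{9}$$
Substitution gives
$$\frac1{2n}\le K R_{j+1}^n\,h(R_j)\le1\qquad(j\ge0), \tag{10}$$
with equality on the right when $N\ne n$. The sequence $\log R_j$ is nonincreasing and convex. We extend it to real $j\ge0$ by linear interpolation and set $R_\infty=\lim_jR_j$.

**Theorem 1 (Lower bound).** For every rule, every $K\ge2$ and every $\kappa\in(0,1]$,
$$\mathbb P\big(|e_k|\ge\kappa R_{M_k}\text{ for all }k\le K\big)\ge1-C\kappa. \tag{11}$$
Consequently, every rule with $\mathbb EM_K\le M$ satisfies
$$\mathbb E\Delta_K\ge cR_M^2. \tag{12}$$

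*Proof.* By taking $C\ge1/|e_0|$ we may assume $\kappa\le|e_0|$. The inequality $|e_k|\ge\kappa R_{M_k}$ then holds at $k=0$.

Suppose it first fails at time $k+1$, and put $j=M_k$. Silence changes neither side, so there was a transmission at iteration $k$. Thus $|e_k|\ge\kappa R_j$, and one of the three points $w_k-\epsilon g_k^S$ with $S\neq\emptyset$ lies within $\kappa R_{j+1}$ of $w^*$.

Condition on the history before iteration $k$. This fixes $w_k$ and $j$, and the new data are independent of it. By (7), (6) and (10), the conditional probability of a first failure at time $k+1$ is at most
$$3C(\kappa R_{j+1})^nh(\kappa R_j)\le3C\kappa R_{j+1}^nh(R_j)\le\frac{3C\kappa}K.$$
Summing over $k<K$ proves (11).

It follows that $\mathbb P(\log(R_{M_K}/|e_K|)>t)\le Ce^{-t}$ for $t\ge0$. Integrating this tail and applying Jensen's inequality twice gives
$$\tfrac12\log\mathbb E|e_K|^2\ge\mathbb E\log|e_K|\ge\mathbb E\log R_{M_K}-C\ge\log R_M-C.$$
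Since $H\succ0$, this proves (12). ∎

We next construct a rule that attains this bound. Only agent 1 transmits, and it steers the weights toward a target $u$.

Time is divided into stages, with at most one transmission in each. Consider a stage of length $T$ that starts at distance $r$ from $u$. When $s$ iterations remain, counting the current one, the agent transmits if it has not yet done so in this stage and
$$|w_k-\epsilon g_k^1-u|^n\le\min\Big\{r^n,\ \frac{T}{s^2h(r)}\Big\}. \tag{13}$$
If $r=0$, it stays silent. We use $m=\min\{M,\lfloor\log_2K\rfloor\}$ stages, of lengths
$$T_j=\lfloor K2^{j-m-1}\rfloor,\qquad j=1,\dots,m.$$
These lengths are positive and sum to at most $K$. The agent is silent in any remaining iterations.

**Theorem 2 (Matching guarantee).** For integers $K\ge2$ and $M\ge1$, this rule always has $M_K\le M$, and
$$\mathbb E|w_K-u|^2\le CR_M^2.$$
The constant is uniform over $u$ in a bounded set. In particular, $u=w^*$ gives $\mathbb E\Delta_K\le CR_M^2$.

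*Proof.* The distance to $u$ never increases. The iterates therefore stay in a bounded set, on which (8) applies.

First consider one stage, with initial distance $r>0$ and final distance $r'$. Put $Z=Th(r)(r')^n$. Then
$$Z\le Th(r)r^n\le C_0T$$
for a constant $C_0$. Fix $t$ with $1\le t<Th(r)r^n$, and let $s_0=\lceil T/\sqrt t\rceil$. Note that $s_0\le(1+\sqrt{C_0})T/\sqrt t$.

For $s\ge s_0$, the minimum in (13) is its second term, and a transmission gives $Z\le t$. By (8), each of these iterations passes the test with probability at least $cT/s^2$. Hence
$$\mathbb P(Z>t)\le\exp\Big(-cT\sum_{s=s_0}^Ts^{-2}\Big)\le e^{-c(T/s_0-1)}\le Ce^{-c'\sqrt t}.$$
For $t\ge Th(r)r^n$ this probability is zero. So $\mathbb EZ^{2/n}\le C$, which means
$$\mathbb E(r')^2\le C\,(Th(r))^{-2/n}. \tag{14}$$

Now let $r_j$ be the distance after stage $j$. Put $a_j=\mathbb E\max\{1,r_j^2/R_j^2\}$ and $\gamma=1-1/n$. By (6),
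$$\frac1{h(r_{j-1})}\le\frac{\max\{1,r_{j-1}/R_{j-1}\}^{n-1}}{h(R_{j-1})}.$$
Combine this with (14), (10) and the bound $(K/T_j)^{2/n}\le2^{m-j+2}$. Jensen's inequality then gives
$$a_j\le C\,2^{m-j}a_{j-1}^{\gamma},$$
where we may take $C\ge1$. Iterating,
$$\log a_m\le\log a_0+\sum_{i\ge0}\gamma^i(\log C+i\log2).$$
The right side does not depend on $K$ or $M$, so $\mathbb Er_m^2\le CR_m^2$.

It remains to check that $R_m\le CR_\infty$ when $m=\lfloor\log_2K\rfloor$. For $N<n$, the ratio $R_m/R_\infty=\exp(\theta^m\log K/N)$ is bounded. For $N\ge n$, the ratio equals one once $K\ge4$. ∎

The optimal excess cost is therefore of order $R_M^2$, whether the budget holds surely or in expectation. The table lists the exponent $a$ in $R_M^2=K^{-a}$ for $n=10$.

| | $M=1$ | $M=2$ | $M=5$ | $M=10$ | $M=\infty$ |
|---|---|---|---|---|---|
| $N=1$ | 0.20 | 0.38 | 0.82 | 1.30 | 2 |
| $N=2$ | 0.20 | 0.36 | 0.67 | 0.89 | 1 |
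| $N=20$ | 0.20 | 0.20 | 0.20 | 0.20 | 0.20 |

For $N>n$, one round is as good as unlimited communication, up to a constant. For $N=n$, two rounds are. For $N<n$, we have $R_M/R_\infty\ge\exp(\theta^M\log K/N)$, with equality at integers. So the number of rounds that is necessary and sufficient for the best order $K^{-2/N}$ is
$$M=\frac{\log\log K}{\log\frac n{n-N}}+O(1). \tag{15}$$

We now compare the gain rule with this benchmark.

**Theorem 3 (Communication cost of the gain rule).** Let $d=\min\{n,N\}$ and $0<\lambda\le\Delta_0/2$. For every $K\ge1$, rule (4) satisfies
$$\mathbb EM_\infty\asymp\log(\Delta_0/\lambda), \tag{16}$$
$$c\lambda\le\mathbb E\Delta_K\le2\lambda+CK^{-2/d}, \tag{17}$$
$$\mathbb EM_K\ge c\log(1/\mathbb E\Delta_K)-C. \tag{18}$$

*Proof.* The sequence $\Delta_k$ is nonincreasing. Call a state $w$ *active* if $\Delta=\Delta(w)\in[2\lambda,\Delta_0]$. At such a state, put $r=|w-w^*|\asymp\sqrt\Delta$ and let $\Delta'$ be the next excess cost. We claim that
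$$\mathbb P(S_k\ne\emptyset,\ \Delta'\le t)\le Ct^{n/2}h(r)\quad(t>0), \tag{19}$$
$$\mathbb P(\Delta'\le3\Delta/4)\ge c\Delta^{n/2}h(r), \tag{20}$$
$$\mathbb P(\lambda/2\le\Delta'<\lambda)\ge c\lambda^{n/2}h(r). \tag{21}$$

The bound (19) follows from (7).

For (20), apply (8) to the event that agent 1 proposes a point of excess cost at most $\Delta/2$. That agent then transmits. By convexity, $\Delta'\le3\Delta/4$ whether or not agent 2 also transmits.

For (21), apply (8) to the event that agent 1 proposes a point of excess cost in $[\lambda/2,\lambda)$, in which case it transmits. By the last part of Lemma 1, agent 2 independently has probability at least $c$ of proposing a point of excess cost in $[\Delta_0,2\Delta_0]$, in which case it is silent.

We now prove (16). By (20), and (19) with $t=\Delta$, a communication round at an active state shrinks $\Delta$ by a factor $3/4$ with conditional probability at least $c$. There are at most $1+\log_{4/3}(\Delta_0/2\lambda)$ such shrinkings at active states. There is at most one round after the active set is left. This gives the upper bound.

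The same two estimates give $\mathbb P(\Delta'\le t\Delta\mid S_k\ne\emptyset)\le Ct^{n/2}$. Hence $\mathbb E[\log(\Delta/\Delta')\mid S_k\ne\emptyset]\le C$. Summing over the active iterations before $K$,
$$\mathbb E\log\frac{\Delta_0}{\max\{\Delta_K,2\lambda\}}\le C\,\mathbb EM_K. \tag{22}$$
By (20), the active set is left almost surely. Letting $K\to\infty$ and using $M_\infty\ge1$ gives the lower bound in (16).

Next we prove (17). By (21), and (19) with $t=2\lambda$, the step that leaves the active set ends with excess cost in $[\lambda/2,\lambda)$ with probability at least $c$. No further transmission is then possible. Thus $\mathbb E\Delta_K\ge\mathbb E\Delta_\infty\ge c\lambda$.

For the upper bound, let $v_k=\mathbb E[\Delta_k\mathbf 1\{\Delta_k\ge2\lambda\}]$. Since $r^nh(r)\ge r^d$, (20) and Jensen's inequality give
$$v_{k+1}\le v_k-cv_k^{1+d/2}.$$
So $v_k^{-d/2}$ grows by at least $cd/2$ per iteration, and $v_K\le CK^{-2/d}$.

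Finally, the left side of (22) is at least $\log(\Delta_0/(\mathbb E\Delta_K+2\lambda))$. Together with $\lambda\le C\,\mathbb E\Delta_K$, this proves (18). ∎

Thus, under Assumption 1, the guarantee $\Delta_0/\lambda$ improves to a logarithm in expectation, and no further. For $N<n$ and $\lambda\asymp K^{-2/N}$, the gain rule reaches the optimal accuracy with $\Theta(\log K)$ rounds, which is exponentially more than (15).

No other threshold closes this gap. The bound (18) covers $\lambda\le\Delta_0/2$. A larger $\lambda$ permits at most one round, so Theorem 1 gives an error of at least $cK^{-2/n}$.

### 3.1 Practical communication scheme

Both (4) and the choice $u=w^*$ in (13) require knowledge of $\mu$. Gatsis (2021a) estimates the gain from the current batch and notes that the convergence guarantee is then lost. Rule (13) needs only a target, which can be estimated once.

Suppose a bound $D\ge|w^*|$ is known. Agent 1 stays silent for $\lfloor K/2\rfloor$ iterations and computes a least-squares estimate from its own data. It projects this estimate onto the ball of radius $D$ to obtain $\hat w$. It then runs the rule of Theorem 2 with $u=\hat w$ for the remaining iterations.

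**Theorem 4 (Unknown distribution).** For integers $K\ge4$ and $M\ge1$, this scheme uses at most $M$ rounds and satisfies
$$\mathbb E\Delta_K\le C\max\{R_M^2,\,1/K\}, \tag{23}$$
where $C$ may also depend on $D$. This order is minimax optimal among rules that do not know $w^*$, over the models $x\sim\mathcal N(0,H)$, $y\mid x\sim\mathcal N(x^Tw^*,\sigma^2)$ with $|w^*|\le D$ and fixed $H\succ0$, $\sigma>0$.

*Proof.* By Chebyshev's inequality, the empirical second-moment matrix has smallest eigenvalue at least $\lambda_{\min}(H)/2$, except with probability $C/K$. On this event, $|\hat w-w^*|$ is at most a constant times the norm of the empirical mean of $x(y-x^Tw^*)$. These vectors are centered and have finite variance. Off the event, $|\hat w-w^*|\le2D$. Hence $\mathbb E|\hat w-w^*|^2\le C/K$.

Now apply Theorem 2 conditionally on $\hat w$. Halving $K$ changes $R_M$ by a bounded factor, so (23) follows. Assumption 1 holds uniformly over the Gaussian family, and so the constants are uniform over it.

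For the converse, Theorem 1 at any one $w^*\ne w_0$ gives $cR_M^2$. Next take two parameters that differ by a vector $v$. The Kullback–Leibler divergence between the two laws of all $2NK$ samples is $NKv^THv/\sigma^2$. This is at most $1/2$ when $|v|=c/\sqrt K$ with $c$ small. By Pinsker's inequality, the total variation distance is then at most $1/2$. So under one of the two parameters, $|e_K|\ge|v|/2$ with probability at least $1/4$. This gives the lower bound $c/K$. ∎

For $n\ge3$, this settles when skipping updates can recover the centralized rate $1/K$:

- For $N=1$, the smallest sufficient integer budget is $\lceil\log2/\log\frac n{n-1}\rceil$.
- For $N=2$, the required budget is (15).
- For $N\ge3$, no amount of communication suffices.

**Remark 2 (Other approaches in the literature).** Liu et al. (2017) select examples by their one-step gain and reach error $\delta$ in $O(\log(1/\delta))$ steps, with a teacher that can synthesize or rescale examples. Shumailov et al. (2021) estimate how many random batches are needed to approximate one prescribed gradient. Dixit et al. (2025) bound the volume of the data that do so. These are the closest precedents for Lemma 1 and for the case $M=1$. Selecting data to match a target estimate also appears in Immorlica et al. (2024).

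Thresholds that relax near a deadline are classical in optimal stopping (Moser, 1956). The logarithm in (16) parallels pure adaptive search (Zabinsky and Smith, 1992). Exponents that converge geometrically in the number of rounds occur in batched bandits (Perchet et al., 2016), through a different mechanism. To our knowledge, the tradeoff (9) and its lower bound over all sending rules are new.

## 4. Gaussian data in high dimension

The constants above depend on the dimension. We now show that this dependence cannot be removed. Let $x\sim\mathcal N(0,I_n)$ and $y=x^Tw^*+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. With the gradient covariance evaluated at $w^*$, the noise floor in Theorem 1 of Gatsis (2021a) equals
$$F=\frac{\epsilon\sigma^2n}{2N(2-\epsilon)}.$$
In this section, $c$ and $C$ are universal constants. The split of a step into radial progress and transverse loss, used below, is familiar from evolution strategies (Beyer, 2001).

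**Theorem 5 (Persistence of the noise floor).** Suppose $\epsilon\le\min\{1/4,N/(16n)\}$ and $\Delta_0\ge F$.

(a) For each $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that every rule satisfies
$$\mathbb E\Delta_K\ge(1-\delta)F/2\qquad\text{whenever }2\le K\le e^{c_\delta\epsilon n}.$$

(b) Let $2\le K\le e^{\min\{n,N\}}$ and $F_K=F\min\{1,\epsilon n/\log K\}$. Every rule satisfies $\mathbb E\Delta_K\ge cF_K$. Some rule satisfies $\mathbb E\Delta_K\le CF_K+\Delta_0e^{-c\epsilon\sqrt K}$.

*Proof.* Consider a step based on $B\in\{N,2N\}$ samples, from an error $e$ of norm $r$. Take the first coordinate along $e$. A residual $v=x^Te-\eta$ is Gaussian with variance $\tau^2=\sigma^2+r^2$. Given $v$, the input $x$ is Gaussian with mean $ev/\tau^2$ and covariance $I-ee^T/\tau^2$. The new error $e'$ therefore satisfies
$$|e'|^2\overset{d}=\big((1-\epsilon q)r-s\zeta_1\big)^2+s^2\Big(1+\frac{r^2}{\sigma^2}\Big)|\zeta_\perp|^2,\qquad s=\epsilon\sigma\sqrt{q/B}, \tag{24}$$
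where $q\sim\chi_B^2/B$ and $\zeta=(\zeta_1,\zeta_\perp)\sim\mathcal N(0,I_n)$ are independent.

*Lower bounds.* Let $0<\beta\le1/(2-\epsilon)$ and $\rho^2=\beta\epsilon\sigma^2n/(2N)$. Then $\rho\le|e_0|$. We bound $\mathbb P(|e'|<\rho)$ for $r\ge\rho$.

Dropping the term $r^2/\sigma^2$ in (24) can only increase this probability. So can replacing $(1-\epsilon q)r$ by $a\rho$, where $a=\min\{1,|1-\epsilon q|\}$. This is because a Gaussian variable is more likely to lie in a centered interval when its mean is closer to zero.

We have $1-a^2=\epsilon q(2-\epsilon q)_+$. Expanding the square and dividing by $ns^2$, the modified event implies
$$\frac{|\zeta|^2}n<(2-\epsilon q)_+\,\beta+2|\zeta_1|\sqrt{\frac\beta{\epsilon nq}}. \tag{25}$$
Suppose (25) has probability at most $\pi$ for both values of $B$. A union bound on the first entry into the ball of radius $\rho$, as in Theorem 1, gives
$$\mathbb E\Delta_K\ge(1-3K\pi)\,\beta(2-\epsilon)F/2. \tag{26}$$
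We will use the standard bounds
$$\mathbb P(\chi_m^2<(1-t)m)\le e^{-mt^2/4},\qquad\mathbb P(\chi_m^2<tm)\le(et)^{m/2},\qquad\mathbb P(|\zeta_1|>z)\le e^{-z^2/2}.$$

For (a), take $\beta=(1-\delta/2)/(2-\epsilon)$ and $t=\delta/10$. Suppose that $|\zeta|^2/n$ and $q$ are at least $1-t$, and that $|\zeta_1|\le t\sqrt{\epsilon n}$. The right side of (25) is then at most $1-\delta/2+4t=1-t$, so (25) fails. Since $n,B\ge\epsilon n$, we may take
$$\pi=3e^{-t^2\epsilon n/4}\le3K^{-t^2/(4c_\delta)}.$$
For $c_\delta$ small enough, $3K\pi\le\delta/2$ for all $K\ge2$. Now (26) proves (a).

For (b), put $\ell=\log K$, $t=e^{-17}$ and $\beta=\kappa\min\{1,\epsilon n/\ell\}$. Except with probability $3K^{-8}$, both $|\zeta|^2/n$ and $q$ are at least $t$, and $|\zeta_1|\le4\sqrt\ell$. The right side of (25) is then at most $2\kappa+8\sqrt{\kappa/t}$, which is at most $t$ for a small universal $\kappa$. Thus $3K\pi\le9K^{-7}<1/2$, and (26) gives $\mathbb E\Delta_K\ge cF_K$.

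*Upper bound.* Let agent 2 stay silent, and let agent 1 transmit whenever its step lowers $J$. By (24),
$$\mathbb E|e'|^2=\Big(1-2\epsilon+\epsilon^2+\epsilon^2\frac{n+1}B\Big)r^2+\frac{\epsilon^2\sigma^2n}B. \tag{27}$$
For $B=N$, the coefficient of $r^2$ is at most $1-\epsilon$. The next squared error is $\min\{r^2,|e'|^2\}$, so $\mathbb E\Delta_K\le2F+\Delta_0e^{-\epsilon K}$. This settles the case $\ell\le\epsilon n$.

Otherwise, put $z=\sqrt{\ell/2}\le\sqrt n$. The event
$$q\in[\tfrac12,2],\qquad|\zeta_\perp|^2\le2n,\qquad\zeta_1\in[z,z+1]$$
has probability at least $ce^{-z^2}=c/\sqrt K$. On it we have $1-\epsilon q\in[\frac12,1-\frac\epsilon2]$, $s^2|\zeta_\perp|^2/\sigma^2\le\epsilon/4$ and $|\zeta|^2\le6n$. So (24) gives
$$r^2-|e'|^2\ge\epsilon r^2/4+s(rz-6ns).$$
The last term is nonnegative when $r^2\ge\bar r^2:=144\epsilon^2\sigma^2n^2/(N\ell)$.

The error never increases under this rule. Hence $\mathbb E[\Delta_k\mathbf 1\{|e_k|\ge\bar r\}]$ contracts by a factor $1-c\epsilon/\sqrt K$ at each iteration. Since $\bar r^2\le CF_K$, the upper bound follows. ∎

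The factor $1/2$ in (a) is sharp. By (27) with $B=2N$, if both agents always transmit then
$$\lim_{k\to\infty}\mathbb E\Delta_k=\frac{\epsilon\sigma^2n}{4N\big(2-\epsilon-\epsilon(n+1)/(2N)\big)},$$
and the transient is at most $\Delta_0e^{-\epsilon k}$. The limit is $(1+o(1))F/2$ when $\epsilon n/N\to0$. If also $\log K=o(\epsilon n)$, then once the transient has passed, no sending rule is asymptotically more accurate than always transmitting, even if it knows $w^*$.

## 5. Concluding remarks

We determined, up to constants, the best accuracy obtainable by sending or skipping fixed-stepsize gradients, for every horizon and communication budget. In fixed dimension, both guarantees of Gatsis (2021a) can be improved: the noise floor disappears, and the best accuracy takes at most $O(\log\log K)$ rounds. In high dimension, the noise floor in that paper is within a factor of about two of optimal over exponentially long horizons. It remains open to find the joint dependence on $K$ and $M$ with dimension-free constants, and to treat varying stepsizes.

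## Appendix A. Technical Results

**Proof of Lemma 1.** Let $h_b$ be the function (5) with $N$ replaced by $b$. Let $f_b$ be the density of a sum of $b$ independent copies of $x(x^Tw-y)$. We show by induction on $b$ that
$$f_b(z)\le Ch_b(|z|)\ \text{ for all }w,z,\qquad f_b(z)\ge c_Dh_b(|z|)\ \text{ for }|w|,|z|\le D, \tag{28}$$
where $z\ne0$ and $D$ is arbitrary. We will use the following consequence of (6):
$$\int_{|z|\le t}h_b(|z|)\,dz\le Ct^nh_b(t). \tag{29}$$

For $b=1$, let $v=x^Tw-y$. The pair $(x,v)$ has density $p(x,x^Tw-v)$. Substituting $z=vx$,
$$f_1(z)=\int_{\mathbb R}p\Big(\frac zv,\frac{z^Tw}v-v\Big)\frac{dv}{|v|^n}\le L\int_{\mathbb R}\frac{dv}{(|v|+|z|)^n}=\frac{2L}{n-1}|z|^{1-n}.$$
For the lower bound, keep only $v\in[|z|,2|z|]$. If $|w|,|z|\le D$, the argument of $p$ then lies in a fixed compact set. Hence $f_1(z)\ge c_D|z|^{1-n}$, and (28) holds for $b=1$.

For the induction step, write
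$$f_{b+1}(z)=\int f_1(\xi)f_b(z-\xi)\,d\xi,\qquad t=|z|.$$
Restricting to $|\xi|\le1$ shows that $f_{b+1}(z)\ge c_D$ for $|w|,|z|\le D$.

If $t\ge1/2$, then one of $|\xi|$ and $|z-\xi|$ is at least $1/4$. The corresponding factor is bounded and the other integrates to at most one. So $f_{b+1}(z)\le C$, and (28) holds.

If $t<1/2$, split the integral into three regions.

- The region $|\xi|>1$ contributes at most $C$, because $f_1$ is bounded there.
- In the region $2t<|\xi|\le1$ we have $|z-\xi|\asymp|\xi|$. It contributes at most $C\int_{2t}^1h_b(s)\,ds$. For $|w|\le D$, it contributes at least $c_D\int_{2t}^1h_b(s)\,ds$.
- In the region $|\xi|\le2t$ we have $|z-\xi|\le3t$, and one of $|\xi|$ and $|z-\xi|$ is at least $t/2$. Bound that factor pointwise and integrate the other using (29). The contribution is at most $Ct\,h_b(t)$.

Checking the cases $b<n-1$, $b=n-1$ and $b\ge n$ gives
$$1+\int_{2t}^1h_b(s)\,ds\asymp h_{b+1}(t),\qquad t\,h_b(t)\le Ch_{b+1}(t).$$
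This proves (28).

The vector $\epsilon g^S$ is a fixed multiple of a sum of $N$ or $2N$ such terms, and $h_{2N}\le h_N=h$. By (6) and (28), its density is at most $Ch(|z|)$. For a single agent, the density is also at least $ch(|z|)$ when $w$ and $z$ range over bounded sets.

The event in (7) says that $z=\epsilon g^S$ lies within $\rho$ of $w-u$. If $\rho\le r/2$, then $|z|\ge r/2$ on this ball, so the density there is at most $Ch(r)$. If $\rho>r/2$, the ball lies in $\{|z|\le3\rho\}$. By (29), its probability is then at most $C\rho^nh(3\rho)\le C\rho^nh(r)$. This proves (7).

For (8), every $z\in w-A$ satisfies $|z|\le(D+1)r\le2D(D+1)$. The density at $z$ is therefore at least $ch((D+1)r)\ge c'h(r)$. The last statement of the lemma follows in the same way from $h\ge1$. ∎
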